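# Near-Optimal Affine Classification from Point Samples of Multivalued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a function outputs the likelihoods of $N$ classes and belongs to a convex model set, its value at a new point is optimally predicted, in the worst case and in $\ell_\infty$, by an affine map of its values at old points. This article asks whether affine maps are also adequate for choosing a class, with performance measured by the worst-case regret. Choosing the largest optimally predicted likelihood can be infinitely worse than the best choice. Nevertheless, there always exist $N$ affine scores whose maximizer is near-optimal with a factor of order $N$, and they can be constructed by convex optimization. This order is sharp: a loss arbitrarily close to $N-1$ occurs for nonnegative continuous functions that sum to one and lie in prescribed finite-dimensional spaces.

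## 1 Introduction

The problem studied here is to decide which of $N\ge2$ classes is the most likely at a point $x^{(0)}$. The vector of likelihoods $\mathbf f=[f_1;\ldots;f_N]$ is an unknown function, accessible only through the samples
$$y_m=\mathbf f(x^{(m)})\in\mathbb R^N,\qquad m\in[1:M].$$
As is customary in Optimal Recovery, the points are fixed and prior knowledge is expressed as $\mathbf f\in\mathcal K$. For convex model sets incorporating relations such as $f_n\ge0$ and $f_1+\cdots+f_N=1$, Foucart [6] showed that $\mathbf f(x^{(0)})$ is predicted with minimal $\ell_\infty$-worst-case error by an affine map, which a convex program produces.

Likelihoods, however, are often predicted only in order to select a label. The selection is made by a *classifier*, i.e., a map $\Delta$ from the data $y$ to $[1:N]$. In the spirit of Savage [10], its performance is assessed by the global worst-case regret
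$${\rm gwcr}(\Delta):=\sup_{\mathbf f\in\mathcal K}\Big[\max_{n}f_n(x^{(0)})-f_{\Delta(y)}(x^{(0)})\Big].$$
The counterpart of an affine predictor is an *affine classifier*
$$\Delta(y)=\underset{n\in[1:N]}{\rm argmax}\ s_n(y),\qquad s_1,\ldots,s_N\text{ affine},$$
with ties resolved in favor of the smallest index. This is the usual multiclass linear classifier. Let $R^{\rm opt}$ and $R^{\rm aff}$ be the infima of ${\rm gwcr}$ over all classifiers and over affine classifiers. Let $R^{\rm ran}\le R^{\rm opt}$ be the infimum of the worst-case expected regret over classifiers allowed to draw their label at random.

How large can $R^{\rm aff}/R^{\rm opt}$ be? Results about prediction do not even show that this ratio is finite, because a good label may be obvious when the likelihoods are very uncertain. Indeed, the classifier that maximizes the optimal affine prediction can have a positive regret while $R^{\rm opt}=0$ (Example 4). The two theorems below answer the question up to an absolute constant. They are instances of Theorems 9 and 10.

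**Theorem 1.** For every nonempty convex model set and all points $x^{(0)},\ldots,x^{(M)}$,
$$R^{\rm aff}\le 28\,N\,R^{\rm opt}\qquad\text{and}\qquad R^{\rm aff}\le 56\,N\,R^{\rm ran}.$$
Suppose in addition that there is $\mu>R^{\rm opt}$ such that, for each label, some $\mathbf f\in\mathcal K$ gives this label a lead of at least $\mu$ over all the others at $x^{(0)}$. Then
$$R^{\rm aff}\le\frac{2(N-1)}{1-R^{\rm opt}/\mu}\,R^{\rm opt}.$$

No symmetry, boundedness, or closedness of $\mathcal K$ is needed, and the factors do not depend on $M$. The scores are computed once, before the data are seen, from convex programs described in Section 3. The second theorem shows that the linear growth in $N$ is unavoidable. Its model set is that of [6, Theorem 2] with approximability parameters equal to zero.

**Theorem 2.** Let $N\ge3$ and $0<C<N-1$. There exist finite-dimensional spaces $V_1,\ldots,V_N\subseteq C[0,1]$ and points $x^{(0)},\ldots,x^{(M)}\in[0,1]$ such that the model set
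$$\mathcal K=\{\mathbf f:\ f_n\in V_n\text{ and }f_n\ge0\text{ for all }n,\ \ f_1+\cdots+f_N=1\}\tag{1}$$
satisfies $R^{\rm aff}\ge C\,R^{\rm opt}>0$. Moreover, the additional assumption of Theorem 1 can be met with $\mu/R^{\rm opt}$ arbitrarily large.

The best general near-optimality factor therefore lies between $N-1$ and $28N$, and for large leads it is determined within a factor two. By comparison, affine maps lose at most a factor $2\sqrt N$ for prediction in any norm on $\mathbb R^N$. Restricting to affine maps can thus be quadratically more costly for choosing a label than for predicting the likelihoods.

The article is organized as follows. Section 2 sets up the abstract problem, reviews earlier work, treats two simple cases, and introduces the notion of safe label. Section 3 proves the upper bounds in constructive form. Section 4 builds the example behind the lower bound and transfers it to continuous functions. Section 5 lists questions that remain open.

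**Notation.** The set $\{1,\ldots,N\}$ is written $[1:N]$. Multivalued functions and the standard basis vectors $\mathbf e_a$ are in boldface. The support function of $\mathcal K$ at a linear functional $\eta$ is $|\!|\!|\eta|\!|\!|_{\mathcal K}:=\sup_{f\in\mathcal K}\eta(f)$.

## 2 Preliminary Considerations

### 2.1 Abstract setting and earlier results

From now on, $\mathcal K$ is a nonempty convex subset of a real vector space $F$. The observation map $\Lambda=[\lambda_1;\ldots;\lambda_M]:F\to\mathbb R^M$ and the map $\Gamma=[\gamma_1;\ldots;\gamma_N]:F\to\mathbb R^N$ are linear, with $M$ now counting scalar observations. The regret of the label $i$ at $f\in F$ and the worst-case regret of a classifier are
$$\rho_i(f):=\max_k\gamma_k(f)-\gamma_i(f),\qquad {\rm gwcr}(\Delta):=\sup_{f\in\mathcal K}\rho_{\Delta(\Lambda f)}(f).$$
Each $\rho_i$ is nonnegative and sublinear, and $\rho_i-\rho_k=\gamma_k-\gamma_i$. A randomized classifier maps $y$ to a probability vector $p(y)$, and its worst-case expected regret is $\sup_{f\in\mathcal K}\sum_kp_k(\Lambda f)\rho_k(f)$.

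The introduction corresponds to $\gamma_n(\mathbf f)=f_n(x^{(0)})$. The abstract setting also covers label-dependent costs. It covers observation errors from a convex set as well, by appending the error vector to $f$.

The closest earlier results are the following.

(i) A linear functional is optimally estimated over a convex set by an affine map [11]. Hence so is $\Gamma$ in the $\ell_\infty$-norm, and [6] makes this constructive for dependent components.

(ii) For an arbitrary norm on $\mathbb R^N$, affine maps estimate $\Gamma$ near-optimally with factor $2\sqrt N$. See [6, Appendix], and [4] for symmetric model sets.

(iii) The *value* $\max_n\gamma_n(f)$ is optimally estimated by a maximum of $N$ affine functions [7]. That result does not compare the regret of the maximizing index with $R^{\rm opt}$.

(iv) On convex classes symmetric about the origin, global optimization is essentially as hard as uniform approximation [13, 9]. The recent article [5] reviews this equivalence and points out that it fails without symmetry.

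(v) For two actions, Gaussian noise, and a convex symmetric model set, a minimax-regret rule can be based on a single linear function of the data, under mild regularity conditions [14].

No comparison of $R^{\rm aff}$ with $R^{\rm opt}$ for general convex sets and $N\ge3$ seems to have been made.

Throughout, a *pair* means a couple $(f^+,f^-)\in\mathcal K\times\mathcal K$ with $\Lambda f^+=\Lambda f^-$. Its *difference* is $h=f^+-f^-$.

### 2.2 Simple solutions in two special cases

Given a predictor of $\Gamma$, the associated *plug-in classifier* selects the largest predicted entry. Part (a) below is a routine separation argument. Part (b) applies to the model set (1) whenever all the $V_n$ contain the constants, so the spaces in Theorem 2 cannot all do so when $C>6$.

**Proposition 3.** (a) If $N=2$, then $R^{\rm aff}=R^{\rm opt}$.

(b) If $\Gamma(\mathcal K)$ is the whole probability simplex, then the plug-in classifier of any $\ell_\infty$-optimal predictor has regret at most $6R^{\rm opt}$.

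*Proof.* (a) Assume that $R^{\rm opt}<\infty$ and set $\mathcal K_\pm=\{f\in\mathcal K:\pm(\gamma_1-\gamma_2)(f)>R^{\rm opt}\}$. If one of these sets is empty, a constant classifier is optimal. Otherwise, $\Lambda(\mathcal K_+)$ and $\Lambda(\mathcal K_-)$ are disjoint convex sets. Hence there is an affine $s$ with $\pm s\circ\Lambda\ge0$ on $\mathcal K_\pm$ and $s\circ\Lambda\not\equiv0$ on $\mathcal K$.

Suppose that $s(\Lambda f)=0$ for some $f\in\mathcal K_+$. Every segment of $\mathcal K$ issued from $f$ starts inside $\mathcal K_+$, so $s\circ\Lambda\ge0$ on $\mathcal K$. Then $s\circ\Lambda$ vanishes on $\mathcal K_-$, and the same argument gives $s\circ\Lambda\le0$ on $\mathcal K$, a contradiction. By symmetry, both inequalities are strict, and the scores $(s,0)$ are optimal.

(b) The minimal $\ell_\infty$-error is $E=\frac12\sup\|\Gamma(f^+-f^-)\|_\infty$, the supremum being over all pairs. The plug-in regret is at most $2E$, so it suffices to prove $R^{\rm opt}\ge E/3$.

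Take a pair with $\Gamma f^\pm=z\pm g$ and $g\neq0$. After a possible swap, $g_j=\|g\|_\infty$ for some $j$. Since the entries of $g$ sum to zero, $g_k<0$ for some $k$. Let $p$ be the probability vector supported on $\{j,k\}$ for which $z_j+2p_j=z_k+2p_k$. This common value is at least $1$. As $p\in\Gamma(\mathcal K)$, the vectors $v^\pm=(z\pm g+2p)/3$ are the images under $\Gamma$ of a pair. They satisfy
$$v_j^+-v_k^+=v_k^--v_j^-\ge g_j/3,\qquad v_j^+-v_\ell^+\ge g_j/3\quad\text{for }\ell\notin\{j,k\}.$$
Thus every label has regret at least $g_j/3$ at one member of this pair. ∎

In general, the plug-in classifier is not near-optimal with any factor, even for two labels.

**Example 4.** Let $\mathcal K$ be the set of probability distributions of $(u,v)\in\{-1,1\}^2$, and let the data be the means of $u$ and $v$. Put
$$z=\tfrac14(1+u)(1+v)\in\{0,1\},$$
and let $\gamma_1,\gamma_2$ be the means of $(1+z)/2$ and $(1-z)/2$. The label $1$ is always best, so $R^{\rm opt}=0$.

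For any affine $s$, the average of $uv\,(z-s(u,v))$ over the four points equals $1/4$. Hence $(1+u+v)/4$ is the unique best affine approximant to $z$ in the uniform norm, and it must be the difference of the two entries of the optimal affine predictor. Consider the distribution with mass $4/5$ at $(-1,-1)$ and $1/5$ at $(1,1)$. The predicted difference is $-1/20$, while the true one is $1/5$. The plug-in regret is therefore at least $1/5$.

### 2.3 Safe labels

Fix $r>0$ and a finite family of pairs $(f_a^+,f_a^-)$, $a\in A$, with differences $h_a$. A label $i$ is called *safe* at $\theta\in\mathbb R_+^A$ if
$$\rho_i\Big(\sum_{a\in A}\theta_af_a^{\sigma_a}\Big)\le r\,\|\theta\|_1\qquad\text{for all }\sigma\in\{+,-\}^A.$$
The set of $\theta$ at which $i$ is safe is a closed cone. The number $r$ is called *admissible* if, for every finite family of pairs, there is a safe label at every $\theta$. The next lemma is the only place where arbitrary classifiers enter the proof of the upper bounds.

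**Lemma 5.** Every $r>0$ with $r\ge\min\{R^{\rm opt},2R^{\rm ran}\}$ is admissible. Moreover, if $i$ and $k$ are both safe at $\theta$, then
$$\sum_{a\in A}\theta_a\,|(\gamma_i-\gamma_k)(h_a)|\le2r\,\|\theta\|_1.\tag{2}$$

*Proof.* One may assume that $\|\theta\|_1=1$. The elements $g_\sigma=\sum_a\theta_af_a^{\sigma_a}$ then belong to $\mathcal K$ and share the same data $y$. Therefore $\min_i\max_\sigma\rho_i(g_\sigma)\le R^{\rm opt}$.

Next, the sum $g_\sigma+g_{-\sigma}$ does not depend on $\sigma$. A label $i$ maximizing $\gamma_i$ at this sum minimizes $\rho_i(g_\sigma)+\rho_i(g_{-\sigma})$ for all $\sigma$ simultaneously. For any randomized classifier $p$, it follows that
$$\rho_i(g_\sigma)\le\rho_i(g_\sigma)+\rho_i(g_{-\sigma})\le\sum_kp_k(y)\big(\rho_k(g_\sigma)+\rho_k(g_{-\sigma})\big).$$
Hence $\max_\sigma\rho_i(g_\sigma)\le2R^{\rm ran}$.

For (2), let $\sigma_a$ be the sign of $(\gamma_i-\gamma_k)(h_a)$. The left-hand side then equals $(\gamma_i-\gamma_k)(g_\sigma-g_{-\sigma})$, which is at most $\rho_k(g_\sigma)+\rho_i(g_{-\sigma})\le2r$. ∎

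One more observation will be used twice. If a label $\ell_a$ is safe at $\mathbf e_a$, then $\rho_{\ell_a}(f_a^\pm)\in[0,r]$. Since $\gamma_i-\gamma_{\ell_a}=\rho_{\ell_a}-\rho_i$, every label $i$ satisfies
$$\Big|(\gamma_i-\gamma_{\ell_a})(h_a)-\big(\rho_i(f_a^-)-\rho_i(f_a^+)\big)\Big|\le r.\tag{3}$$

## 3 Constructive Results for Arbitrary Convex Models

In Subsections 3.1 and 3.2, $r>0$ is admissible. For a parameter $\beta>0$, the *cell* of the label $i$ is the convex set
$$D_i:=\{f\in\mathcal K:\rho_i(f)<\beta\}.$$
The plan is to select a set $S$ of labels whose cells cover $\mathcal K$, and then to find $e\ge0$ and affine scores such that
$$(\gamma_i-\gamma_j)(f)\le(s_i-s_j)(\Lambda f)+e\qquad\text{for all }i\ne j\in S\text{ and all }f\in D_i.\tag{4}$$
These constraints resemble those of multiclass and structured support vector machines [3, 12], with the whole model set acting as the training set. The main work is to show that they can be met with $\beta$ and $e$ of order $Nr$.

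### 3.1 The key lemmas

Three lemmas are stated first and proved afterwards. The first compares a safe label at a mixture of pairs with safe labels at the individual pairs. It is the source of the factor $N-1$.

**Lemma 6.** Consider a finite family of pairs. If $\ell$ is safe at $\theta\in\mathbb R_+^A$ and $\ell_a$ is safe at $\mathbf e_a$ for each $a\in A$, then
$$\sum_{a\in A}\theta_a\,|(\gamma_{\ell_a}-\gamma_\ell)(h_a)|\le2(N-1)\,r\,\|\theta\|_1.$$

A label can be nearly best at one member of a pair and very poor at the other. The second lemma says that all such labels can be discarded simultaneously.

**Lemma 7.** Let $\beta=8Nr$. Call a label $i$ *reliable* if $D_i\neq\emptyset$ and
$$\rho_i(f^-)-\rho_i(f^+)\le18Nr\qquad\text{for every pair with }f^+\in D_i.$$
Then the cells of the reliable labels cover $\mathcal K$.

The third lemma is a duality statement. It relies on the Hahn–Banach theorem, as do the proofs of (i) and (iii) given in [6, 7]. For finite point sets, separability by a maximum of affine functions is treated through linear programming in [2].

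**Lemma 8.** Let $e\ge0$, and suppose that the cells $D_i$, $i\in S$, are nonempty and cover $\mathcal K$. Assume that
$$\sum_{i\in S}\theta_ih_i=0\quad\Longrightarrow\quad\sum_{i\in S}\theta_i\gamma_i(h_i)\le e\tag{5}$$
for every probability vector $\theta$ on $S$ and all pairs $(f_i^+,f_i^-)$ with $f_i^+\in D_i$. Then there exist affine functions $s_i$, $i\in S$, satisfying (4).

*Proof of Lemma 6.* The argument is akin to the splitting of mixtures in games with incomplete information [1]. It is arranged so that each label is paid for only once.

By homogeneity, it is enough to work in the probability simplex $\Sigma\subseteq\mathbb R^A$. Let $G_i\subseteq\Sigma$ be the compact set on which $i$ is safe. These sets cover $\Sigma$. For a nonempty $T\subseteq[1:N]$, define
$$G_T:=\bigcup_{t\in T}G_t,\qquad\Phi_T(\theta):=\sum_{a\in A}\theta_a\min_{t\in T}|(\gamma_{\ell_a}-\gamma_t)(h_a)|.$$
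The lemma is the case $T=\{\ell\}$ of the inequality
$$\Phi_T\le2r\,(N-|T|)\quad\text{on }G_T,$$
which is proved by downward induction on $|T|$.

For $T=[1:N]$, one has $\Phi_T=0$. Now let $T$ be a proper subset with $G_T\neq\emptyset$. Since $\Phi_T$ is linear, its maximum over $G_T$ is attained at some $\theta\in G_T$ that is an extreme point of ${\rm conv}(G_T)$.

Suppose first that $\theta\in G_k$ for some $k\notin T$, and pick $t\in T$ with $\theta\in G_t$. The triangle inequality, the induction hypothesis, and (2) give
$$\Phi_T(\theta)\le\Phi_{T\cup\{k\}}(\theta)+\sum_a\theta_a|(\gamma_k-\gamma_t)(h_a)|\le2r\,(N-|T|-1)+2r.$$

Otherwise, $\theta$ lies outside the closed set $\bigcup_{k\notin T}G_k$, so $G_T$ contains a neighborhood of $\theta$ in $\Sigma$. Extremality then forces $\theta$ to be a vertex $\mathbf e_a$ of $\Sigma$. The label $\ell_a$ is safe at this vertex, hence belongs to $T$, and $\Phi_T(\theta)=0$. ∎

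*Proof of Lemma 7.* Suppose that some $f\in\mathcal K$ belongs to no cell of a reliable label. Set $q=3N$ and $\delta=1/(6N)$, and let the pair with index $0$ be $(f,f)$. For $a\in[0:q]$, put
$$\theta(a):=\mathbf e_0+\delta\,(\mathbf e_1+\cdots+\mathbf e_a),\qquad\text{so that }\|\theta(a)\|_1=1+a\delta\le3/2.$$

*Step 1: a long sequence of unreliable labels.* One constructs labels $i_a$ and pairs $(f_a^+,f_a^-)$, $a\in[1:q]$, such that
$$i_a\text{ is safe at }\theta(a-1),\qquad f_a^+\in D_{i_a},\qquad\rho_{i_a}(f_a^-)-\rho_{i_a}(f_a^+)>18Nr.\tag{6}$$
Assume this has been done for the indices smaller than $a$. Safety at $\theta(a-1)$ involves only the pairs already constructed, so a safe label $i_a$ can be selected. For $b\in[0:a-1]$, define
$$L_b(k):=\rho_k(f)+\delta\sum_{c=1}^b\rho_k(f_c^+).$$
The difference $L_b(k)-L_b(k')$ is the value of $\gamma_{k'}-\gamma_k$ at $f+\delta\sum_{c=1}^bf_c^+$. The safety of $i_{b+1}$ therefore yields
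$$L_b(i_{b+1})\le\min_kL_b(k)+r\,(1+b\delta).$$
Furthermore, $\min_kL_0(k)=0$, and for $b\ge1$,
$$\min_kL_b(k)\le L_b(i_b)\le L_{b-1}(i_b)+\delta\beta.$$
Chaining these inequalities gives
$$\rho_{i_a}(f)\le L_{a-1}(i_a)\le r\sum_{b=0}^{a-1}(1+b\delta)+(a-1)\delta\beta\le\frac54\,qr+\frac\beta2=\frac{31}4Nr<\beta.$$
Thus $f\in D_{i_a}$, so $i_a$ has a nonempty cell and is not reliable. A pair witnessing this completes (6).

Now let $\ell$ be safe at $\theta(q)$, and let $\ell_a$ be safe at $\mathbf e_a$ for each $a$. Let $A'$ be the set of $a\in[1:q]$ for which $i_a=i_b$ for some $b>a$. Each label has at most one last occurrence, so $|A'|\ge2N$. From (3) and (6),
$$\delta\sum_{a\in A'}(\gamma_{i_a}-\gamma_{\ell_a})(h_a)>\frac{2N}{6N}\,(18N-1)\,r>6(N-1)\,r.\tag{7}$$
On the other hand, Lemma 6 gives
$$\delta\sum_{a\in A'}|(\gamma_{\ell_a}-\gamma_\ell)(h_a)|\le3(N-1)\,r.\tag{8}$$

*Step 2: connecting the repeated labels to $\ell$.* Extend $\theta(\cdot)$ to $[0,q]$ by linear interpolation. Note that $\theta_a(t)=\delta$ whenever $t\ge a\ge1$. Let $U$ be the set of labels that are safe somewhere on this path. For $k\in U$, let $\tau_k$ be the last time at which $k$ is safe, which exists by closedness.

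Each $k\in U\setminus\{\ell\}$ is assigned a successor $k'$ as follows. If $\tau_k=q$, then $k'=\ell$. If $\tau_k<q$, then $k'$ is a label that is safe along a sequence of times decreasing strictly to $\tau_k$, so that $\tau_{k'}>\tau_k$. Such a label exists because there are finitely many labels. In both cases, $k$ and $k'$ are safe at $\theta(\tau_k)$.

If $a\in A'$, then $i_a$ is safe at $\theta(b-1)$ for some $b>a$, so $\tau_{i_a}\ge a$. Following successors from $i_a$, one reaches $\ell$ through distinct labels $k$, all with $\tau_k\ge a$. Consequently,
$$\delta\,|(\gamma_{i_a}-\gamma_\ell)(h_a)|\le\sum_{k\in U\setminus\{\ell\}}\theta_a(\tau_k)\,|(\gamma_k-\gamma_{k'})(h_a)|.$$
Summing over $a\in A'$ and applying (2) once for each $k$, one obtains
$$\delta\sum_{a\in A'}|(\gamma_{i_a}-\gamma_\ell)(h_a)|\le3(N-1)\,r.\tag{9}$$
The sum of (8) and (9) contradicts (7). ∎

*Proof of Lemma 8.* Let $\mathcal S$ be the finite-dimensional space of families $s=(s_i)_{i\in S}$ of affine functions on $\mathbb R^M$. To each triple $\omega=(i,j,f)$ with $i\ne j\in S$ and $f\in D_i$, associate $p_\omega\in\mathcal S^*$ and $v_\omega\in\mathbb R$ by
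$$p_\omega(s):=(s_i-s_j)(\Lambda f),\qquad v_\omega:=(\gamma_i-\gamma_j)(f)-e.$$
The goal is to find $s$ with $p_\omega(s)\ge v_\omega$ for all $\omega$. Let $\mathcal P$ be the cone of finite nonnegative combinations of the $p_\omega$.

*The cone $\mathcal P$ is a linear space.* Suppose that $p_\omega(s)\ge0$ for all $\omega$. Then $\psi:=\max_{j\in S}s_j\circ\Lambda$ coincides with $s_i\circ\Lambda$ on $D_i$. On any segment of $\mathcal K$, the traces of the cells form a relatively open cover. So $\psi$ is locally affine on the segment, hence affine on it. Considering segments issued from a point of $D_i$ shows that $\psi=s_i\circ\Lambda$ on all of $\mathcal K$, for every $i\in S$. Thus $p_\omega(s)=0$ for all $\omega$.

In finite dimension, a convex cone that is not a linear space admits a linear functional which is nonnegative and not identically zero on it. Since no such functional exists here, $\mathcal P$ is a linear space.

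*If $\sum\alpha_\omega p_\omega=0$ for a finite nonnegative combination, then $\sum\alpha_\omega v_\omega\le0$.* One may assume that $\sum\alpha_\omega=1$. Test the identity on families whose only nonzero member is $s_i$.

Taking $s_i\equiv1$ shows that the triples with first index $i$ and the triples with second index $i$ have the same total weight, denoted by $\theta_i$. If $\theta_i>0$, let $f_i^+\in D_i$ and $f_i^-\in\mathcal K$ be the weighted averages of the elements $f$ in these two groups of triples. Taking $s_i$ linear shows that $\Lambda f_i^+=\Lambda f_i^-$. If $\theta_i=0$, take any $f_i^+=f_i^-\in D_i$.

Each triple contributes once to $\sum\theta_if_i^+$ and once to $\sum\theta_if_i^-$, so $\sum\theta_ih_i=0$. By (5),
$$\sum\alpha_\omega v_\omega=\sum_{i\in S}\theta_i\gamma_i(h_i)-e\le0.$$

*Conclusion.* For $p\in\mathcal P$, let $\varphi(p)$ be the supremum of $\sum\alpha_\omega v_\omega$ over all finite nonnegative representations $p=\sum\alpha_\omega p_\omega$. The function $\varphi$ is superadditive and positively homogeneous, never equals $-\infty$, and satisfies $\varphi(0)=0$. It is finite because $\varphi(p)+\varphi(-p)\le0$.

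The Hahn–Banach theorem, applied to the sublinear functional $-\varphi$, provides a linear functional on $\mathcal P$ that majorizes $\varphi$. This functional is the evaluation at some $s\in\mathcal S$, and then $p_\omega(s)\ge\varphi(p_\omega)\ge v_\omega$ for all $\omega$. ∎

### 3.2 Abstract form of the main result

Given $S$ and $\beta$, consider the following convex program in the variables $c^{(i)}\in\mathbb R^M$, $d_i\in\mathbb R$, $\alpha^{(i,j)}\in\mathbb R_+^N$, and $e\ge0$:
$$\begin{aligned}&\text{minimize } e\quad\text{subject to, for all }i\ne j\in S,\\&\Big|\!\Big|\!\Big|\gamma_i-\gamma_j-\sum_{m=1}^M\big(c_m^{(i)}-c_m^{(j)}\big)\lambda_m+\sum_{k=1}^N\alpha_k^{(i,j)}(\gamma_i-\gamma_k)\Big|\!\Big|\!\Big|_{\mathcal K}+\beta\sum_{k=1}^N\alpha_k^{(i,j)}\le e+d_i-d_j.\end{aligned}\tag{10}$$
As in the programs of [6], the model set appears only through its support function. A feasible point defines the scores $s_i(y)=\langle c^{(i)},y\rangle+d_i$ for $i\in S$. Labels outside $S$ receive the score $s_{i_0}-1$ for a fixed $i_0\in S$, so they are never selected.

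**Theorem 9.** If the cells $D_i$, $i\in S$, are nonempty and cover $\mathcal K$, then every feasible point of (10) defines an affine classifier with ${\rm gwcr}\le\beta+e$, however ties are resolved. For an admissible $r$, this condition on the cells holds, and (10) is feasible with the stated value of $e$, in both of the following situations.

(a) One takes $\beta=8Nr$, $S$ the set of reliable labels, and $e=20Nr$.

(b) There exist $\mu>r$ and $\bar f_1,\ldots,\bar f_N\in\mathcal K$ with $(\gamma_i-\gamma_k)(\bar f_i)\ge\mu$ for all $k\ne i$. One takes any $\beta>0$, $S=[1:N]$, and
$$e=2(N-1)\,r\,\frac{\mu+\beta}{\mu-r}.$$

*Proof.* Since $D_i\neq\emptyset$, the finitely many constraints $(\gamma_k-\gamma_i)(f)\le\beta$ hold strictly at some point of $\mathcal K$. The Lagrange multiplier theorem under Slater's condition [8, §8.3] then gives, for any linear functional $\eta$,
$$\sup_{f\in D_i}\eta(f)=\min_{\alpha\in\mathbb R_+^N}\Big\{\Big|\!\Big|\!\Big|\eta+\sum_k\alpha_k(\gamma_i-\gamma_k)\Big|\!\Big|\!\Big|_{\mathcal K}+\beta\sum_k\alpha_k\Big\}.$$
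So the constraints of (10) hold for some choice of the $\alpha^{(i,j)}$ if and only if (4) holds.

Assume (4). Given $f\in\mathcal K$, choose $i\in S$ with $f\in D_i$, and let $j$ maximize the scores at $\Lambda f$. Then $(\gamma_i-\gamma_j)(f)\le e$, whence
$$\rho_j(f)=\rho_i(f)+(\gamma_i-\gamma_j)(f)\le\beta+e.$$

The condition on the cells follows from Lemma 7 in situation (a) and is immediate in situation (b). By Lemma 8, it remains to verify (5). Consider a probability vector $\theta$ on $S$ and pairs with $f_i^+\in D_i$ and $\sum\theta_ih_i=0$. For every label $\ell$,
$$\sum_{i\in S}\theta_i\gamma_i(h_i)=\sum_{i\in S}\theta_i(\gamma_i-\gamma_\ell)(h_i).\tag{11}$$

(a) Let $\ell$ be safe at $\theta$ and let $\ell_i$ be safe at $\mathbf e_i$. Reliability and (3) give $(\gamma_i-\gamma_{\ell_i})(h_i)\le(18N+1)r$. Together with Lemma 6, this bounds (11) by
$$(18N+1)\,r+2(N-1)\,r\le20Nr.$$

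(b) Put $t=(r+\beta)/(\mu+\beta)\in(0,1)$ and consider the pairs $g_i^\pm=(1-t)f_i^\pm+t\bar f_i$, whose differences are $(1-t)h_i$. For $k\ne i$,
$$\rho_k(g_i^+)\ge(\gamma_i-\gamma_k)(g_i^+)>-(1-t)\beta+t\mu=r.$$
For this new family, the safe label at $\mathbf e_i$ must therefore be $i$. With $\ell$ safe at $\theta$ for the same family, Lemma 6 bounds (11) by $2(N-1)r/(1-t)$, which is the stated value of $e$. ∎

*Proof of Theorem 1.* Part (a) gives $R^{\rm aff}\le28Nr$ for every admissible $r$. By Lemma 5, one can let $r$ decrease to $\min\{R^{\rm opt},2R^{\rm ran}\}$, and there is nothing to prove if this quantity is infinite. The last inequality follows from part (b) by letting $\beta$ decrease to $0$ and $r$ decrease to $R^{\rm opt}$. ∎

### 3.3 Construction without knowledge of the optimal regret

In situation (b), the program (10) does not involve $r$. In situation (a), any trial value $r>0$ can be processed by convex optimization, with $\beta=8Nr$, in three steps.

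1. Determine the set $S$ of reliable labels. For each $i$, this means testing whether $D_i\neq\emptyset$ and, for each $k$, maximizing the concave function $(\gamma_k-\gamma_i)(f^-)-\rho_i(f^+)$ over the convex set of pairs with $f^+\in D_i$.
2. Check that the cells cover $\mathcal K$. This means checking, for each $k$, that no $f\in\mathcal K$ satisfies $(\gamma_k-\gamma_i)(f)\ge\beta$ for all $i\in S$.
3. Check that (10) is feasible with $e=20Nr$.

A successful trial produces a classifier with regret at most $28Nr$. A failed trial certifies that $R^{\rm opt}>r$.

When $R^{\rm opt}<\infty$, doubling $r$ eventually gives a success. Halving then gives either classifiers with arbitrarily small regret or a failure. In the latter case, bisection between a failure and a success yields a classifier certified to be near-optimal with factor $28N(1+\varepsilon)$, for any prescribed $\varepsilon>0$. If $\mathcal K$ is a polyhedron, all the programs involved are linear programs.

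## 4 Sharpness of the Main Result

### 4.1 An example on a simplex

The example combines two features. At the vertices of the simplex, every label has to be compared with every other, and $N$ affine scores cannot get all these comparisons right. Yet for any given data, either the unknown is almost determined or only neighboring labels compete.

**Theorem 10.** Let $N\ge3$ and $0<C<N-1$. There exist a finite-dimensional simplex $\mathcal K$ and linear maps $\Lambda,\Gamma$ such that $R^{\rm opt}\le1$ and $R^{\rm aff}\ge C$. Moreover, the lead $\mu$ in Theorem 9(b) can be made arbitrarily large.

*Proof.* Let $\mathcal E=\{(i,j)\in[1:N]^2:i\ne j\}$, and let $\mathcal K$ be the probability simplex of $F=\mathbb R^{\mathcal E}$. Choose weights $w_{ij}=w_{ji}>0$ with total sum $1$ such that
$$C':=\sum_{(i,j)\in\mathcal E}w_{ij}\,|i-j|\ge C.$$
This is achieved by putting most of the weight on $(1,N)$ and $(N,1)$. Let $\Lambda$ be any linear map with kernel
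$$\{\nabla t:t\in\mathbb R^N\},\qquad(\nabla t)_{ij}:=w_{ij}(t_i-t_j).$$

A linear functional $\eta$ on $F$ is identified with the array $\eta(i,j):=\eta(\mathbf e_{ij})$. It is called *observable* if it vanishes on $\ker\Lambda$, i.e., if it is a linear function of the data. Symmetric arrays are observable. In particular, the constant array is observable, so every affine function of the data agrees on $\mathcal K$ with an observable functional.

*Step 1: the differences that scores can produce.* An array $g$ has the form
$$g(i,j)=\eta_i(i,j)-\eta_j(i,j),\qquad\eta_1,\ldots,\eta_N\text{ observable},$$
if and only if
$$\sum_{(i,j)\in\mathcal E}w_{ij}\,g(i,j)=0.\tag{12}$$
Indeed, a vector $\xi\in\mathbb R^{\mathcal E}$ is orthogonal to all arrays of this form exactly when
$$\sum_{j\ne\ell}\big(\xi_{\ell j}\mathbf e_{\ell j}-\xi_{j\ell}\mathbf e_{j\ell}\big)\in\ker\Lambda\qquad\text{for each }\ell.$$
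If the displayed vector equals $\nabla t$, then $t$ is constant off $\ell$. The condition thus says that $\xi_{\ell j}=\xi_{j\ell}=a_\ell w_{\ell j}$ for some $a_\ell\in\mathbb R$ and all $j\neq\ell$. This holds for every $\ell$ exactly when $\xi$ is a multiple of $w$, which proves the equivalence.

*Step 2: definition of $\Gamma$.* By (12), there are observable $\eta_1,\ldots,\eta_N$ with
$$\eta_i(i,j)-\eta_j(i,j)=C'-|i-j|.$$
For constants $\kappa_1,\kappa_2>0$, to be chosen in this order, set $\gamma_\ell:=u_\ell+\nu_\ell$, where
$$u_\ell(i,j):=\eta_\ell(i,j)-\kappa_1\mathbf 1_{\ell\notin\{i,j\}}-\kappa_2\big(|\ell-i|+|\ell-j|\big),\qquad\nu_\ell(i,j):=-|\ell-i|.$$
The functionals $u_\ell$ are observable, and
$$|(\nu_k-\nu_\ell)(f)|\le|k-\ell|\,\|f\|_1\qquad\text{for all }f\in F.\tag{13}$$
Let $B$ be the largest absolute value of an entry of the arrays $\eta_\ell$. At the vertex $\mathbf e_{ij}$, whatever the value of $\kappa_2$,
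$$(\gamma_i-\gamma_j)(\mathbf e_{ij})=C',\qquad(\gamma_i-\gamma_\ell)(\mathbf e_{ij})\ge\kappa_1-2B\quad\text{for }\ell\notin\{i,j\}.\tag{14}$$
Fix $\kappa_1\ge2B+C'$. At the average of the vertices $\mathbf e_{ij}$, $j\neq i$, the label $i$ leads all the others by at least $(\kappa_1-2B)(N-2)/(N-1)$. This lead can be made arbitrarily large through the choice of $\kappa_1$.

*Step 3: $R^{\rm aff}\ge C'$.* By (14), a classifier with regret less than $C'$ must output $i$ on the data $\Lambda\mathbf e_{ij}$. If it is affine, then $(s_i-s_j)(\Lambda\mathbf e_{ij})\ge0$ for all $(i,j)\in\mathcal E$. The inequality is strict when $j<i$, by the rule for ties. This contradicts (12).

*Step 4: $R^{\rm opt}\le1$.* The functionals $\pi_n(f):=\sum_{j\neq n}(f_{nj}+f_{jn})$ are observable. Put $w_{\min}=\min w_{ij}$ and $\zeta=w_{\min}/(2N)$. A classifier is defined by distinguishing two cases, which can be told apart from the data.

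Suppose first that $\pi_n(f)<\zeta$ for some $n$. Select, as a function of the data only, some $f'\in\mathcal K$ with $\Lambda f'=\Lambda f$, and output a label $\ell$ maximizing $\gamma_\ell(f')$. Write $f-f'=\nabla t$. Both $f_{nj}$ and $f'_{nj}$ lie in $[0,\zeta)$, so $|t_n-t_j|\le\zeta/w_{\min}$ for all $j$. Hence
$$\|f-f'\|_1=\sum w_{ij}|t_i-t_j|\le2\zeta/w_{\min}=1/N.$$
Using (13), one finds for every $k$ that
$$(\gamma_k-\gamma_\ell)(f)\le(\gamma_k-\gamma_\ell)(f-f')=(\nu_k-\nu_\ell)(f-f')\le1.$$

Suppose next that $\pi_n(f)\ge\zeta$ for all $n$, and output a label $\ell$ maximizing $u_\ell(f)$. The coefficient of $-\kappa_2$ in $u_k(f)$ is $\sum_n\pi_n(f)|k-n|$. Its second difference at $k\in[2:N-1]$ equals $2\pi_k(f)\ge2\zeta$. The other terms of $u_k(f)$ are bounded on $\mathcal K$ independently of $\kappa_2$. One can therefore fix $\kappa_2$ so large that, for all such $f$,
$$u_{k+1}(f)-2u_k(f)+u_{k-1}(f)\le-1,\qquad k\in[2:N-1].$$
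Moving away from the maximizer $\ell$, the first increment of this sequence is nonpositive and all subsequent ones are at most $-1$. So $u_k(f)-u_\ell(f)\le1-|k-\ell|$ for $k\neq\ell$. Combined with (13), this gives $(\gamma_k-\gamma_\ell)(f)\le1$. ∎

**Remark.** Drawing the label from the softmax of affine scores does not remove the loss. By (12), there is a vertex $\mathbf e_{ij}$ at which $s_i\le s_j$. The label $i$ is drawn there with probability at most $1/2$, so the expected regret is at least $C/2$.

### 4.2 Spaces of continuous functions

It remains to realize the example with point samples of continuous functions. The construction below applies to any problem posed on a simplex, including Example 4.

*Proof of Theorem 2.* Take $\mathcal E$, $\Lambda$, and $\Gamma$ from Theorem 10, and denote the simplex by $\Sigma$. For a small $\kappa>0$, the affine functions
$$\tilde\gamma_n:=\frac1N+\kappa\Big(\gamma_n-\frac1N\sum_k\gamma_k\Big),\qquad\tilde\lambda_m:=\frac12+\kappa\lambda_m$$
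map $\Sigma$ into $[0,1]$, and the $\tilde\gamma_n$ sum to one.

Choose distinct nodes in $[0,1]$, two of which are the endpoints. Name them $x^{(0)},\ldots,x^{(M)}$, $z_\star$, and $z_{n,a}$ for $n\in[2:N]$ and $a\in\mathcal E$. For each $a\in\mathcal E$, let $\mathbf v_a=[v_{a,1};\ldots;v_{a,N}]$ be the piecewise linear function with nodal values
$$\mathbf v_a(x^{(0)})=[\tilde\gamma_1(\mathbf e_a);\ldots;\tilde\gamma_N(\mathbf e_a)],\qquad\mathbf v_a(x^{(m)})=[\tilde\lambda_m(\mathbf e_a);1-\tilde\lambda_m(\mathbf e_a);0;\ldots;0]\quad(m\ge1),$$
$$\mathbf v_a(z_\star)=\mathbf e_1,\qquad\mathbf v_a(z_{n,a})=\mathbf e_n,\qquad\mathbf v_a(z_{n,b})=\mathbf e_1\quad(b\ne a).$$
All the values of $\mathbf v_a$ are probability vectors. Set $V_n:={\rm span}\{v_{a,n}:a\in\mathcal E\}$.

The model set (1) clearly contains ${\rm conv}\{\mathbf v_a:a\in\mathcal E\}$. Conversely, let $\mathbf f$ belong to (1) and write $f_n=\sum_a\theta_a^{(n)}v_{a,n}$. At $z_\star$, the relation $f_1+\cdots+f_N=1$ reads $\sum_a\theta_a^{(1)}=1$. At $z_{n,a}$, it then reads $(1-\theta_a^{(1)})+\theta_a^{(n)}=1$. Hence
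$$\theta_a^{(1)}=\theta_a^{(n)}=f_n(z_{n,a})\ge0.$$
The model set (1) therefore consists exactly of the functions $\sum_a\theta_a\mathbf v_a$ with $\theta\in\Sigma$.

For such a function, the samples and the vector $\Lambda\theta$ are affine functions of one another, and the regret of each label at $x^{(0)}$ is $\kappa$ times its regret at $\theta$. So $R^{\rm opt}$, $R^{\rm aff}$, and the leads are all multiplied by $\kappa$. Theorem 10 now gives $R^{\rm aff}\ge\kappa C\ge C\,R^{\rm opt}$, with $\mu/R^{\rm opt}$ as large as desired. Finally, $R^{\rm opt}>0$ follows from Theorem 1, since $R^{\rm aff}>0$. ∎

## 5 Closing Thoughts

The order of the worst-case loss of affine classifiers is now known, but several questions are not settled by this article.

**The exact constant.** The value $28$ has not been optimized. The best factor equals $1$ for $N=2$ and is at least $N-1$ in general. Whether it equals $N-1$ is open, even in the limit of large leads, where the upper bound is $2(N-1)$.

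**Restricted settings.** The example of Section 4 uses about $N^2$ scalar observations and relies on nonnegativity. Is there a smaller factor when observations are few? Is there one for the Hilbert-space model sets of [6, Theorem 1], where nonnegativity is not imposed?

**Richer decisions.** One may wish to output the $k$ most likely labels, or a complete ranking, by sorting $N$ affine scores. Theorem 9 applies when each $k$-subset is treated as a separate label, but it then uses $\binom Nk$ scores. The loss incurred with only $N$ scores is not determined here.
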